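# Markov Objectives with Routing Constraints and the Planar TSP with Connected Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensing robot or a door-to-door marketer maximizes a submodular objective along a tour of limited cost. In standard spatial models of both tasks the objective is *Markov*: once a separating set of sites is visited, the two sides contribute independently. We determine how much extra budget is needed to attain the full optimal value of a monotone Markov objective on $n$ sites in the plane. When site density, road stretch and visit costs are bounded, a factor $O(\log n/\log\log n)$ suffices in polynomial time. No algorithm making polynomially many value queries does asymptotically better.

The same arguments nearly settle the approximability of the traveling salesman problem with $n$ connected neighborhoods in the Euclidean plane, where the known bounds were $O(\log n)$ and $2-\varepsilon$. We give an $O(\log n/\log\log n)$-approximation and prove that every constant ratio is NP-hard. Unless 3SAT on formulas of size $\nu$ is solvable in time $2^{\nu^{o(1)}}$, our ratio is optimal up to a factor $(\log\log\log n)^{O(1)}$.

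## Introduction

Zhang and Vorobeychik (2016) study submodular maximization when the cost of a set includes a route through it. Their guarantee is bi-criterion: it gives a constant fraction of the value attainable with a smaller budget. When the cost has curvature one, the ratio of the two budgets is at least the size of the largest feasible set. Yet their algorithm performs well in robotic sensing and door-to-door marketing. This raises the question of what such objectives have in common, and how much budget an algorithm must really give up.

In both applications, interaction spreads through the same plane in which the route is drawn. Influence passes between nearby households, and in a Markov random field dependence passes between nearby sensors. A visited ring of sites therefore screens its interior from its exterior. We take this property as the definition of a class of objectives and find the optimal budget loss for the class.

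The simplest such objective counts the connected regions that a tour touches. Touching all of them is the traveling salesman problem with neighborhoods (TSPN). For connected regions in the plane, an $O(\log n)$-approximation has been known since Mata and Mitchell (1995). To our knowledge, the existence of a constant-factor approximation has remained open.

Connectivity obstructs the usual hardness reductions, because one line across a gadget can touch all of its regions. Our construction allows that line. It stacks gadgets of many scales above a common baseline, so that a good solution pays for the baseline once, while a bad solution pays a comparable length at every scale.

We prove four results:

1. For monotone Markov objectives in the plane, with bounded density, stretch and visit costs, a polynomial-time algorithm attains the full optimal value with $O(\log n/\log\log n)$ times the budget.
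2. This factor is optimal in the value oracle model, even for submodular objectives on a grid.
3. Planar TSPN with connected regions has an $O(\log n/\log\log n)$-approximation and, unless P = NP, no constant approximation. The ratio is optimal up to a factor $(\log\log\log n)^{O(1)}$ unless 3SAT has a $2^{\nu^{o(1)}}$-time algorithm.
4. For weighted connected regions, even a constant fraction of the optimal value cannot be guaranteed in polynomial time with a constant multiple of the budget, unless NP ⊆ BPP.

## Related Work

For general monotone submodular objectives, Chekuri and Pál (2005) gave a logarithmic approximation in quasi-polynomial time. Ghuge and Nagarajan (2020) obtained $O(\log n/\log\log n)$ for the tree version, also in quasi-polynomial time. Belgi and Nutov (2026) collect half of the optimal value in polynomial time with $O(\log n)$ times the budget. Collecting the full value includes the group Steiner problem, which is hard to approximate within $\log^{2-\varepsilon}n$ (Halperin and Krauthgamer 2003). Krause et al. (2006) exploit a different spatial assumption, that distant sets contribute almost independently. The Markov property requires no such decay.

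TSPN was introduced by Arkin and Hassin (1994). Further $O(\log n)$-approximations for connected planar regions are due to Gudmundsson and Levcopoulos (1999) and Elbassioni, Fishkin, and Sitters (2009). Constant ratios are known when the regions have comparable diameters (Dumitrescu and Mitchell 2003) or are disjoint (Mitchell 2010). Using hypergraph covering, Safra and Schwartz (2006) excluded constant ratios for disconnected planar regions, and ratios below 2 for connected ones.

Our algorithm builds on Mata and Mitchell's idea of buying the cell boundaries of a recursive subdivision. We use a subdivision of high degree and optimize each cell exhaustively. Our hitting set lemma is a variant, with parameters suited to this problem, of the gap results of Trevisan (2001) and Dinur et al. (2005). Its encoding is a disperser, a tool also used for gap reductions by Umans (1999). Lemma 5 adapts the construction of Halperin and Krauthgamer (2003), with the set systems of Lund and Yannakakis (1994). Charging one line per scale recalls the online Steiner tree lower bound of Alon and Azar (1993). The main new ingredients are the two geometric reductions.

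## Problem Statement

Logarithms have base 2. Let $V$ be a set of $n$ sites in the plane, including a depot $o$. The *proximity network* joins sites at distance at most 1. Following Zhang and Vorobeychik (2016), the cost of $S\subseteq V$ is

$$c(S)=c_R(S)+\sum_{v\in S}c_v .$$

Here $c_R(S)$ is the length of a shortest closed walk from $o$ through $S$ in a road network, and $c_v\ge0$ is a visit cost. The *site problem* is to attain

$$\mathrm{OPT}(B)=\max\{f(S): c(S)\le B\},$$

where $f$ is monotone and given by a value oracle.

**Definition 1.** An instance is *$\kappa$-bounded* if every unit square contains at most $\kappa$ sites, every visit cost is at most $\kappa$, and the road distance between two sites lies between their Euclidean distance and $\kappa$ times that distance.

We treat $\kappa$ as a constant. In a *grid instance*, $V$ is a square portion of $\mathbb Z^2$, the roads are the unit grid edges, and visits are free. Grid instances are 4-bounded.

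**Definition 2.** The function $f$ is *Markov* if the following holds for every partition $V=I\cup C\cup O$ with no proximity edge between $I$ and $O$. For all $A\subseteq I$ and $A'\subseteq O$,

$$f(A\cup A'\cup C)-f(A'\cup C)=f(A\cup C)-f(C).$$

A *connected coverage function* assigns nonnegative weights to connected subsets of the proximity network and returns the total weight of those meeting $S$. It is monotone and submodular. It is also Markov, since a connected set avoiding $C$ lies in $I$ or in $O$.

The *region problem* is the continuous counterpart. Its input consists of a depot, a budget, and $n$ regions with nonnegative weights. Each region is a connected finite union of closed segments and triangles with rational vertices, and regions may overlap. A solution is a closed curve through the depot. Its cost is its length, and its value is the weight of the regions it meets. *TSPN* asks for a shortest closed curve meeting all regions, with no depot.

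**Definition 3.** An *$(\alpha,\beta)$-approximation* returns a solution of value at least $\mathrm{OPT}(B)/\alpha$ and cost at most $\beta B$. When $\alpha=1$, we call $\beta$ its *budget factor*.

Running such an algorithm with budget $B/\beta$ gives a guarantee in the form used by Zhang and Vorobeychik: a feasible solution that competes with the optimum for a smaller budget.

## Nested Fence Algorithm

We treat both problems through a monotone function $F$ on compact subsets of the plane and a set $W$ of at most $n$ points.

- In the site problem, $F(X)$ is the value under $f$ of the sites within distance $1/2$ of $X$, and $W=V$.
- In the region problem, $F(X)$ is the weight of the regions meeting $X$, and $W$ contains one point of each region.

Let $Q$ be a closed square. Suppose that $X\subseteq Q$, and that $Y$ contains $\partial Q$ and avoids the interior of $Q$. Then

$$F(X\cup Y)-F(Y)=F(X\cup\partial Q)-F(\partial Q). \tag{1}$$

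Moreover,

$$F\big(\partial Q\cup(W\cap\operatorname{int}Q)\big)=F(Q). \tag{2}$$

For regions, both identities hold because a region avoiding $\partial Q$ lies entirely inside or outside $Q$. For sites, let $C$ consist of those within $1/2$ of $\partial Q$, and let $I$ and $O$ be the remaining sites inside and outside $Q$. No proximity edge joins $I$ to $O$, so Definition 2 gives (1). Both sides of (2) equal $f(I\cup C)$.

Fix an integer $b$ with $2\le b\le n$, and let $h=\lceil\log_b n\rceil$. The root square $Q_0$ has center $o$ and side $2B$. Each square of depth less than $h$ is divided into $b^2$ equal closed children. Squares of depth $j$ thus have side $s_j=2Bb^{-j}$.

A set $\mathcal C$ of children of $Q$ is *attached* if $\partial Q\cup\bigcup_{Q'\in\mathcal C}\partial Q'$ is connected. A *fence system* is a set of squares that contains $Q_0$, is closed under taking parents, and includes an attached set of children of each member. Its *size* is the sum of the side lengths of its members.

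A member $Q$ of depth less than $h$, with chosen children $\mathcal C$, has *gain*

$$g(Q,\mathcal C)=F\Big(\partial Q\cup\bigcup_{Q'\in\mathcal C}\partial Q'\Big)-F(\partial Q).$$

A member of depth $h$ has gain $F(Q)-F(\partial Q)$. The nested fence (NF) algorithm maximizes total gain subject to a bound on size, which it measures in units of $s_h$.

**Algorithm 1: Nested Fence Algorithm.**

1. Set $Z=9(h+1)b^h$. Initialize $T[Q,z]=-\infty$ for all squares $Q$ and integers $0\le z\le Z$.
2. For $Q$ of depth $h$ and $z\ge1$, set $T[Q,z]=F(Q)-F(\partial Q)$.
3. For $j=h-1,\dots,0$, each $Q$ of depth $j$, and each $z$, set
$$T[Q,z]=\max\Big\{g(Q,\mathcal C)+\sum_{Q'\in\mathcal C}T[Q',z_{Q'}]\ :\ \mathcal C\text{ attached},\ b^{h-j}+\sum_{Q'\in\mathcal C}z_{Q'}\le z\Big\}.$$
4. Recover a fence system attaining $T[Q_0,Z]$, and draw the boundaries of its squares.
5. Join $o$ to $\partial Q_0$ by a shortest segment. Likewise join each point of $W$ in the interior of a chosen depth-$h$ square to the boundary of that square.
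6. Traverse the drawing twice to obtain a tour. Return the tour or, in the site problem, the sites within $1/2$ of it.

## Theoretical Analysis

### Guarantee for NF

**Lemma 1.** *For any fence system, $F(\partial Q_0)$ plus the total gain equals the value under $F$ of each of the following sets:*

- *all of its boundaries, together with its full depth-$h$ squares;*
- *all of its boundaries, together with the points of $W$ in the interiors of those squares.*

*Proof.* Start with $\partial Q_0$ and process the chosen squares in order of depth. For a square of depth less than $h$, add the boundaries of its chosen children. For a square of depth $h$, add the whole square or its interior points of $W$, respectively.

When $Q$ is processed, the current set contains $\partial Q$ and avoids $\operatorname{int}Q$. By (1) and (2), the step increases $F$ by exactly the gain of $Q$. □

**Lemma 2.** *Let $P$ be a closed curve through $o$ of length at most $B$. Some fence system of size at most $18(h+1)B$ has depth-$h$ squares that cover $P$.*

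*Proof.* Append to $P$ a shortest segment from $o$ to $\partial Q_0$. The resulting curve $P'$ lies in $Q_0$ and has length at most $2B$. Choose every square that meets $P'$. This family is closed under taking parents, and its depth-$h$ squares cover $P$.

Let $Q'$ be a chosen child of $Q$. Follow $P'$ from a point in $Q'$ until it first reaches $\partial Q$. The children meeting this arc are all chosen, and their union is connected. Distinct children intersect only along their boundaries, so these boundaries connect $\partial Q'$ to $\partial Q$. The chosen children are therefore attached.

Finally, cut $P'$ into $b^j$ arcs of length at most $s_j$. Each arc meets at most nine squares of depth $j$. That depth contributes at most $9b^js_j=18B$ to the size. □

**Theorem 1.** *The region problem, and the $\kappa$-bounded site problem with a monotone Markov objective, admit budget factor $O(\log n/\log b)$ in deterministic time $2^{b^2}$ times a polynomial in the input size. In particular, they admit budget factor $O(\log n/\log\log n)$ in polynomial time.*

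*Proof.* There are $O(b^2n^2)$ squares, each with at most $2^{b^2}$ sets of children. For a fixed set, Step 3 is a knapsack computation with capacity $Z=O(hbn)$. This gives the running time.

In either problem, some closed curve $P$ through $o$ of length at most $B$ has $F(P)\ge\mathrm{OPT}(B)$. For sites, join the stops of an optimal tour by straight segments. Since $Zs_h=18(h+1)B$, the system of Lemma 2 is among those that NF considers. Apply the first form of Lemma 1 to that system and the second form to the system NF chooses. By monotonicity, the output has value at least $F(P)$.

The drawing is connected. Its length is at most $72(h+1)B+B+ns_h/2$, and $ns_h\le2B$. The tour therefore has length $\Lambda=O(hB)$.

In the site problem, cut the tour into arcs of length at most 1. Each arc is within $1/2$ of at most $4\kappa$ sites, so the output satisfies $|S|\le4\kappa(\Lambda+1)$. Each site needs a Euclidean detour of length at most 1. Hence

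$$c(S)\le\kappa(\Lambda+|S|)+\kappa|S|=O(\kappa^2hB)$$

when $B\ge1$. When $B<1$, at most $\kappa$ sites are reachable, and we enumerate their subsets instead.

For polynomial time, take $b=\max\{2,\lfloor\sqrt{\log n}\rfloor\}$. □

**Corollary 1.** *TSPN with $n$ connected regions in the plane has a deterministic polynomial-time $O(\log n/\log\log n)$-approximation.*

*Proof.* Find a smallest axis-parallel square $Q^*$ meeting every region. Meeting a given segment or triangle imposes $O(1)$ linear inequalities on the center and side of a square. We can therefore find $Q^*$ by trying all triples of tight inequalities.

Let $s^*$ be its side and $\Lambda^*$ the optimal tour length. Then $2s^*\le\Lambda^*\le(n+4)s^*$. If no region lies in the interior of $Q^*$, then $\partial Q^*$ meets every region and has length at most $2\Lambda^*$.

Otherwise the optimal tour enters $Q^*$, so a tour of length at most $2\Lambda^*$ passes through the center of $Q^*$ and meets every region. Use this center as the depot. Run NF with unit weights and $B=2s^*,4s^*,\dots$ until it meets every region. This happens with $B\le4\Lambda^*$. □

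### Lower Bounds for the Full Value

Take elements $1,\dots,m$ with positive integer weights $w_i$ of total $\omega$, an upward-closed family $\mathcal F$ of subsets of $[m]$, and an integer $D\ge2$. Put $u=4\omega$ and $N=u^D$.

A *gadget* consists of the *bar* $[\omega,3\omega]\times\{2\omega\}$ and one *tooth* for each element $i$:

$$\{x_i\}\times[2w_i,2\omega],\qquad x_i=\omega+2\sum_{i'<i}w_{i'}+w_i .$$

Its *box* is the open rectangle $(0,u)\times(1,u)$.

For each level $j=0,\dots,D-1$, scale the gadget by $u^j$ and place $N/u^{j+1}$ horizontal translates side by side above the baseline $[0,N]\times\{0\}$. Boxes of level $j$ occupy the heights between $u^j$ and $u^{j+1}$, so all boxes are disjoint. There are at most $N$ gadgets, and all coordinates are integers. The depot is the origin.

A set *completes* a gadget if it meets the bar, or if the teeth it meets form a member of $\mathcal F$.

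**Lemma 3.**

*(i) If some member of $\mathcal F$ has weight at most $\omega/D$, then a tour from the depot along grid edges, of length at most $3N$, completes every gadget.*

*(ii) If every member of $\mathcal F$ has weight at least $\gamma\omega$, where $\gamma\le1$, then every curve completing all gadgets has length at least $\gamma DN/4$.*

*Proof.* (i) Take the baseline. In each gadget, join it vertically to the bottom of each tooth in the given member of $\mathcal F$. Level $j$ adds length at most

$$\frac{N}{u^{j+1}}\cdot\frac{2u^j\omega}{D}=\frac{N}{2D}.$$

The resulting connected drawing has length at most $3N/2$. Traverse it twice.

(ii) The curve meets more than one box. It thus has length at least $\rho$ in any open disk of radius $\rho$ that is centered on the curve and contained in a box.

Consider a gadget of level $j$. If the curve meets the bar, use a disk of radius $\omega u^j$ about a contact point. Otherwise, for each tooth $i$ that it meets, use a disk of radius $w_iu^j$ about a contact point. These disks lie in disjoint vertical strips of the box.

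In both cases the box contains length at least $\gamma\omega u^j=\gamma u^{j+1}/4$. Each level therefore contributes at least $\gamma N/4$. □

Hiding a small member of $\mathcal F$ shows that the tradeoff in Theorem 1 is optimal.

**Theorem 2.** *Let $n$ be a sufficiently large square and $t$ an integer with $\log n\le t\le n^{1/16}$. Suppose a randomized algorithm makes at most $2^t$ value queries and achieves budget factor $\beta$ with probability at least $1/2$ on every $n$-site grid instance with a monotone submodular Markov objective. Then $\beta=\Omega(\log n/\log t)$. In particular, polynomially many queries force $\beta=\Omega(\log n/\log\log n)$.*

*Proof.* Use unit weights, $D=\lfloor\log n/(8\log t)\rfloor$, $m=3tD$, and $B=3N$. Then $u\le t^3$ and $N\le n^{3/8}$, so the construction fits in the grid.

For an upward-closed $\mathcal F$ containing $[m]$ but not $\emptyset$, put $d(A)=0$ if $A\in\mathcal F$, and $d(A)=2^{-|A|}$ otherwise. This function is nonincreasing and nonnegative. For distinct $i,i'\notin A$, it satisfies

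$$d(A)\ge d(A\cup\{i\})+d(A\cup\{i'\}).$$

Hence $1-d$ is monotone and submodular.

For a gadget $G$, let $A_G(S)=[m]$ if $S$ meets its bar, and otherwise let $A_G(S)$ be the set of teeth that $S$ meets. Define

$$f(S)=\sum_G\big(1-d(A_G(S))\big).$$

Each map $A_G$ preserves unions, so $f$ is monotone and submodular. It attains its maximum exactly when $S$ completes all gadgets.

To check the Markov property, fix a partition $I,C,O$ and one gadget. If $C$ meets the bar, both marginal gains in Definition 2 vanish for that gadget. Otherwise, the bar and the teeth missed by $C$ form a connected set avoiding $C$. This set lies in one of $I$ and $O$. Sites on the other side cannot change $A_G$ once $C$ is present, which gives the required identity.

Let $f_0$ correspond to $\mathcal F_0=\{A:|A|\ge m/2\}$. For a uniformly random $U\subseteq[m]$ of size $m/D=3t$, let $f_U$ correspond to $\mathcal F_0\cup\{A:A\supseteq U\}$. By Lemma 3(i), $f_U$ attains its maximum within budget $B$.

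A fixed $S$ distinguishes the two functions only if some $A_G(S)$ of size less than $m/2$ contains $U$. This has probability at most $N2^{-3t}$. Fix the algorithm's random bits, run it on $f_0$, and count its output as one more query. Except with probability $(2^t+1)N2^{-3t}=o(1)$, the run on $f_U$ is identical and its output has the same value under both functions.

In that event, an output of optimal value completes all gadgets with respect to $\mathcal F_0$. By Lemma 3(ii), it costs at least $DN/8$. Therefore $\beta\ge D/24$. □

For explicitly listed regions we use two PCP theorems. A *gap system with soundness $\xi$* for a 3SAT formula is a list of constraints over an alphabet $\Sigma$. It is satisfiable if the formula is, and otherwise no assignment satisfies more than a fraction $\xi$ of the constraints. Let $\nu$ be the size of the formula.

- **(G1)** For $\xi<1/2$, a gap system with $|\Sigma|=(1/\xi)^{O(1)}$ can be built in time $\nu^{O(\log(1/\xi))}$. Its constraints are the edges $e=(x,x')$ of a biregular bipartite graph, each requiring that a given map $\pi_e$ send the label of $x$ to the label of $x'$ (Arora et al. 1998; Raz 1998; Feige 1998).
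- **(G2)** For constants $a\ge1$ and $\tau>0$, a gap system with soundness $\nu^{-\tau}$, with $|\Sigma|\le\nu^{O(1)}$, and with at most $(\log\log\nu)^a$ variables per constraint can be built in polynomial time (Dinur, Harsha, and Kindler 2015).

The sliding scale conjecture (Bellare et al. 1993) implies that (G2) holds with a constant number of variables per constraint.

**Lemma 4.** *Consider a gap system with $M$ constraints, each on at most $k$ variables, and soundness at most $(3D)^{-k}/2$. Let $r=2\lceil\log|\Sigma|\rceil$. In time polynomial in $M2^{krD}$, one can build a hypergraph with at most $M2^{krD}$ edges and positive integer element weights of total $\omega\le kMrD$, such that:*

*(i) if the formula is satisfiable, some hitting set has weight $\omega/D$;*

*(ii) otherwise, every hitting set has weight at least $\omega/(4k)$.*

The appendix contains the proof.

**Theorem 3.** *Let $\beta(n)$ be the ratio of a polynomial-time algorithm for TSPN with $n$ connected regions in the plane.*

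*(i) If $\beta(n)=O(1)$, then P = NP.*

*(ii) There is a constant $C_0$ such that, if for all large $n$*

$$\beta(n)\le\frac{\log n}{\log\log n\,(\log\log\log n)^{C_0}},$$

*then 3SAT is solvable in time $2^{\nu^{o(1)}}$.*

*(iii) If the sliding scale conjecture holds and $\beta(n)=o(\log n/\log\log n)$, then 3SAT is solvable in time $2^{o(\nu)}$.*

*The same statements hold for the budget factor on $n$-site grid instances with explicitly listed connected coverage functions.*

*Proof.* Apply the construction to the hypergraph of Lemma 4, with $\mathcal F$ its family of hitting sets. For each gadget and each hyperedge, create a region consisting of the bar and the teeth of that hyperedge. This region is connected. A set meets all regions of a gadget exactly when it completes the gadget.

By Lemmas 3 and 4, all regions can be met with length $3N$ if the formula is satisfiable. Otherwise length $DN/(16k)$ is necessary. Any factor below $D/(48k)$ therefore decides the formula. On the grid, use the integer points of each region, unit weights, and $B=3N$.

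The numbers of regions and grid sites are at most an integer $n$ with

$$\log n=O\big(D\log(kMrD)+krD\big), \tag{3}$$

and the reduction takes time polynomial in $n$. We may increase $n$ by repeating regions or enlarging the grid.

For (i), fix $D$ and use (G1), with $k=2$. By (3), the size is polynomial in $\nu$. The gap $D/96$ is an arbitrarily large constant.

For (ii), use (G2) with $k=\lceil(\log\log\nu)^a\rceil$ and $D=\lfloor\nu^{\tau/(2k)}\rfloor$. The soundness condition of Lemma 4 holds for large $\nu$. By (3), we may take $\log n=\Theta(kD\log\nu)=\nu^{o(1)}$. Then $\log\log n=\Theta((\log\nu)/k)$ and $k=(\log\log\log n)^{O(1)}$. The gap is

$$\frac{D}{48k}=\Theta\Big(\frac{\log n}{k^3\log\log n}\Big).$$

For (iii), $k$ is constant. Take $D=\lfloor\nu^{\min\{1/2,\,\tau/(2k)\}}\rfloor$ and $\log n=\Theta(D\log\nu)=o(\nu)$. The gap is $\Theta(\log n/\log\log n)$. □

Theorem 3 also holds when the regions are simple rectilinear polygons. Thicken each region by $1/4$ in the $\ell_\infty$ norm, and halve the radii in the proof of Lemma 3(ii).

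### A Lower Bound for a Fraction of the Value

Theorem 3 leaves room for a constant bi-criterion guarantee. To exclude one, we start from a hard problem on trees. For a subtree $\mathcal A$ containing the root, and a parameter $K$, write

$$\|\mathcal A\|=\sum_{a\in\mathcal A}K^{-\operatorname{depth}(a)} .$$

**Lemma 5.** *For every integer $H\ge2$, a randomized reduction maps a formula to integers $K=\nu^{O(\log H)}$ and $q=H^{O(1)}$, both at least 2, and a list of groups of leaves in the complete $Kq$-ary tree of depth $H$. It takes time $\nu^{O(H\log H)}$ and has these properties:*

*(i) If the formula is satisfiable, some rooted subtree with $K^j$ nodes at each depth $j$ meets every group.*

*(ii) Otherwise, with probability at least $2/3$, every rooted subtree $\mathcal A$ meets at most a fraction $8\|\mathcal A\|/H^2$ of the groups.*

This lemma is also proved in the appendix.

**Theorem 4.** *Consider the region problem, or grid instances with explicitly listed connected coverage functions. Unless NP ⊆ BPP, there is no polynomial-time $(\alpha,\beta)$-approximation with constant $\alpha$ and $\beta$. Unless NP has randomized quasi-polynomial-time algorithms, there is none with $\alpha\beta=o(\log\log n/\log\log\log n)$.*

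*Proof.* Take the instance of Lemma 5 and set

$$p=2Kq+1,\qquad J=(3q)^H,\qquad \eta=\frac1{JH},\qquad \delta_j=\eta K^{-j},\qquad \theta=\frac{\delta_H}{4p^H}.$$

*The construction.* We first draw one copy of the tree in the box $[0,1]\times[-1/2,1/2]$. Give the root the interval $[1/4,3/4]$. Divide the interval of each internal node into $p$ equal parts, and give the even-numbered parts to its children. A node $a$ of depth $j\ge1$ then has an interval $I_a$ of length $p^{-j}/2\ge\delta_j$, with a gap of the same length on each side.

Let $z_j=\delta_1+\dots+\delta_j$, so that $z_H\le\eta\le1/72$. The *platform* of a node $a$ of depth $j\ge1$ is $I_a\times\{z_j\}$. The root's platform is $[0,1]\times\{0\}$. The bar is $[1/4,3/4]\times\{1/4\}$. Each leaf has a tooth joining the midpoint of its platform vertically to the bar.

Each group gives a connected region, consisting of the bar and the teeth of its leaves. These regions have equal weights, whose sum is the side of the box.

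Now cut every platform into segments of length $\theta$. Make each segment the root platform of a new copy, scaled by $\theta$. The new boxes lie in the old box and have disjoint interiors. Repeat until there are $J$ generations. The depot is the origin, and $B=4$.

*Satisfiable formulas.* Follow the upper envelope of the platforms of the subtree in Lemma 5(i), joining its pieces vertically. This path has horizontal length 1 and vertical length $2\sum_jK^j\delta_j=2/J$. It meets every region of the copy.

Replace each horizontal segment of length $\theta$ by the corresponding path in its own copy, and continue through all generations. Earlier contacts survive, because the bottom of each tooth is an endpoint of such a segment. Every generation adds value 1 and vertical length $2/J$. Returning straight to the depot gives a tour of length at most 4, so $\mathrm{OPT}(B)\ge J$.

*Unsatisfiable formulas.* Assume the conclusion of Lemma 5(ii), and consider a tour of length $\Lambda$. Call a box *active* if the tour meets one of that copy's regions. The *private zone* of a box is its interior with the boxes of the next generation removed. Private zones are pairwise disjoint.

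We claim that an active box of side $s$, with tour length $\ell$ in its private zone, contributes value at most

$$\frac{8}{H^2}\Big(s+\frac{4\ell}{\eta}\Big). \tag{4}$$

Rescale so that $s=1$. The tour reaches the boundary of the box, since the depot is interior to no box. If it meets the bar, the disk of radius $1/8$ about a contact point lies in the private zone. Then $\ell\ge1/8$, and (4) exceeds 1.

Suppose it avoids the bar. Let $\mathcal A$ be the rooted subtree spanned by the leaves whose teeth it meets. For a node $a$ of depth $j\ge1$, define its *column* as $I_a\times[z_j,\infty)$. Its *moat* consists of the points below height $1/4$ whose $\ell_\infty$ distance from the column lies strictly between $\delta_j/4$ and $\delta_j/2$.

The open $\delta_j/2$-neighborhoods of sibling columns are disjoint, and the moats of a node's proper descendants lie in its column. Thus all moats are disjoint. They also lie in the private zone, because a box of the next generation misses the moat of $a$ in each of three cases:

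- A box on the platform of $a$ or of a descendant is within $\theta/2<\delta_j/4$ of the column.
- A box on the platform of a proper ancestor lies below height $z_j-\delta_j/2$.
- A box on any other platform is at horizontal distance at least $\delta_j$ from the column.

For every nonroot $a\in\mathcal A$, the tour travels from a tooth in the column of $a$ to the boundary of the box. It cannot leave upward without meeting the bar, so it crosses the moat. Hence $\ell\ge\eta(\|\mathcal A\|-1)/4$, and Lemma 5(ii) gives (4).

The regions of a box of side $s$ are at distance at least $s/4$ from its boundary. The active boxes of one generation therefore have total side at most $4\Lambda$. Summing (4), the tour has value at most

$$\frac{8}{H^2}\big(4\Lambda J+4\Lambda JH\big)\le\frac{64\Lambda J}{H}.$$

With $\Lambda\le4\beta$, this is less than $J/\alpha$ whenever $\alpha\beta<H/256$. Such an algorithm distinguishes the two cases.

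*Size.* Scaling by $\theta^{-J}$ puts all regions, and the tour built for satisfiable formulas, on the integer grid. In either model,

$$\log n=O\big(J\log(1/\theta)+H\log H\log\nu\big)=2^{O(H\log H)}\log\nu .$$

For constant $H$, the size is polynomial. For $H=\lfloor\log\log\nu/\log\log\log\nu\rfloor$, it is quasi-polynomial, and $H=\Omega(\log\log n/\log\log\log n)$. □

## Applications

We now apply Theorem 1 to versions of the two tasks that motivated the problem. Both applications assume a $\kappa$-bounded instance.

### Case Study 1: Sensing a Markov Random Field

Suppose the readings $(Y_v)_{v\in V}$ satisfy the global Markov property on the proximity network, and let $f(S)$ be the entropy of $Y_S$. The identity in Definition 2 then expresses conditional independence given $Y_C$. For readings with finitely many values, $f$ is monotone.

For Gaussian readings, the Markov property holds when the off-diagonal entries of the precision matrix are supported on the proximity network. Monotonicity holds when every reading has variance at least $1/(2\pi e)$ given all the others. A Gaussian model with arbitrary fitted covariance need not meet these conditions.

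In both cases, given an entropy oracle, NF collects at least the entropy of the best feasible tour, using $O(\log n/\log\log n)$ times the budget.

### Case Study 2: Marketing a Visible Technology

Consider the independent cascade model on the proximity network, with arbitrary transmission probabilities. In its live-edge representation (Kempe, Kleinberg, and Tardos 2003), a household adopts exactly when some seed lies in the set of households with a live path to it. That set is connected. Expected adoption is therefore a connected coverage function.

By Hoeffding's inequality, $O(n^3/\varepsilon^2)$ sampled live-edge graphs estimate all $2^n$ values within $\varepsilon/2$, with high probability. The estimate is itself a connected coverage function, and every nonempty seed set has value at least 1. NF thus obtains $(1-\varepsilon)\mathrm{OPT}(B)$ at cost $O(B\log n/\log\log n)$. The cost bound does not depend on $\varepsilon$.

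## Conclusion

For monotone Markov objectives on bounded planar instances, the optimal budget factor with polynomially many value queries is $\Theta(\log n/\log\log n)$. For planar TSPN with connected regions, constant ratios are NP-hard, and the same order is optimal up to a power of $\log\log\log n$ unless 3SAT has a $2^{\nu^{o(1)}}$-time algorithm.

Two questions remain open. First, when only a constant fraction of the value is required, our bounds on the budget loss do not meet: they are of order $\log\log n/\log\log\log n$, conditionally, and $\log n/\log\log n$. Second, the lower bounds use general Markov or connected coverage functions. We have not proved them for independent cascades or Gaussian entropy, which may admit better guarantees.

## Appendix

### Building Blocks

We identify a word $y\in[D]^r$ with the set $\{(i,y_i):i\in[r]\}$.

**Lemma 6.** *Let $|\Sigma|\ge2$, $D\ge2$, and $r=2\lceil\log|\Sigma|\rceil$. In time $2^{O(rD)}$, one can assign a word $E(\lambda)\in[D]^r$ to each $\lambda\in\Sigma$ so that every $A\subseteq[r]\times[D]$ of size at most $rD/2$ contains $E(\lambda)$ for at most $3D$ labels $\lambda$.*

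*Proof.* By the AM–GM inequality, a uniformly random word lies in such a set $A$ with probability at most $2^{-r}$. Assign words one at a time. Let $n_A$ count the labels assigned so far whose words lie in $A$, and put

$$\Phi=\sum_{|A|\le rD/2}2^{rn_A/2}.$$

Initially $\Phi\le2^{rD}$. A random next word multiplies $\Phi$ in expectation by at most $1+2^{-r/2}\le1+1/|\Sigma|$. Always choose the word minimizing $\Phi$. At the end $\Phi\le e\,2^{rD}$, so $n_A\le2D+2\le3D$ for every $A$. □

**Lemma 7.** *Let a finite rooted tree have $m_j$ nodes at depth $j$. Open each edge independently with probability $1/2$. The probability of an open path from the root to depth $H$ is at most $4H^{-2}\sum_{j=1}^H2^{-j}m_j$.*

*Proof.* Give each edge entering depth $j$ conductance $2^{1-j}$. Lyons (1992) shows that the probability is at most twice the effective conductance between the root and depth $H$. By the Dirichlet principle, applied to the potential that equals $j/H$ at depth $j$, this conductance is at most $H^{-2}\sum_j2^{1-j}m_j$. □

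### Proof of Lemma 4

For each variable $x$ occurring in a constraint, create the elements $\{x\}\times[r]\times[D]$. Give each of them weight $\deg(x)$, the number of constraints containing $x$. The total weight is $\omega=rD\sum_x\deg(x)\le kMrD$.

Encode the assignment of label $\lambda$ to $x$ by the set $\{x\}\times E(\lambda)$, with $E$ from Lemma 6. Encode an assignment to several variables by the union of these sets.

For a constraint $\varphi$, let $U_\varphi$ consist of the elements of its variables. Include as a hyperedge every subset of $U_\varphi$ that meets the encoding of every satisfying assignment of $\varphi$. This gives at most $2^{krD}$ hyperedges per constraint, which we find by enumeration.

A set $A$ hits all these hyperedges exactly when it contains the encoding of some satisfying assignment of $\varphi$. One direction is immediate. For the other, if $A$ contains no such encoding, then $U_\varphi\setminus A$ is a hyperedge that $A$ misses.

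If the formula is satisfiable, the encoding of a satisfying assignment is a hitting set of weight $\omega/D$. This proves (i).

For (ii), suppose a hitting set $A$ has weight less than $\omega/(4k)\le MrD/4$. Call a variable *heavy* if $A$ contains more than $rD/2$ of its elements. The degrees of the heavy variables sum to less than $M/2$, so more than half of the constraints contain no heavy variable.

For each other variable, list the labels whose encodings lie in $A$. By Lemma 6, each list has at most $3D$ labels. Every constraint with no heavy variable has a satisfying assignment drawn from the lists.

Choose labels independently and uniformly from the nonempty lists, and label the remaining variables arbitrarily. The expected fraction of satisfied constraints exceeds $(3D)^{-k}/2$, contradicting soundness. □

### Proof of Lemma 5

Use (G1) with $\xi=H^{-6}$, and let $q=|\Sigma|$. Balance the two sides of the graph by replicating each side and placing the original constraints between every left copy and every right copy. This preserves satisfiability and soundness. Let $K$ be the resulting number of variables. Each variable lies in a fraction $2/K$ of the constraints.

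Index the children of every internal tree node by the pairs $(x,\lambda)$ of a variable and a label. We generate a random group as follows. Independently at each internal node, choose a uniform constraint $e=(x,x')$ and a uniform subset $Y\subseteq\Sigma$. Declare *open* the children

$$(x',\lambda)\text{ with }\lambda\in Y,\qquad\text{and}\qquad(x,\lambda)\text{ with }\pi_e(\lambda)\notin Y.$$

Each child is open with probability $1/K$. The group consists of the leaves reached from the root through open children.

Suppose the formula is satisfiable. Starting from the root, keep the $K$ children that agree with a satisfying assignment, and repeat at every kept node. Exactly one kept child of each such internal node is open. The resulting subtree therefore meets every possible group.

Now suppose the formula is unsatisfiable, and fix a rooted subtree $\mathcal A$. At an internal node $a\in\mathcal A$, its $n_a$ children in $\mathcal A$ define a list of labels for each variable. Call $a$ *lucky* if its chosen constraint is satisfied by some pair of labels from the lists.

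At most $n_a/H^2$ variables have lists longer than $H^2$. Choosing random labels from the other lists and applying soundness gives

$$\Pr[a\text{ is lucky}]\le\frac{2n_a}{KH^2}+H^4\xi=\frac{2n_a/K+1}{H^2}.$$

Node $a$ is reached with probability $K^{-\operatorname{depth}(a)}$, independently of its own constraint. Summing over $a$, some lucky node is reached with probability at most $3\|\mathcal A\|/H^2$.

Next condition on all chosen constraints. Let $\mathcal A'$ consist of the nodes of $\mathcal A$ whose root path always moves from an unlucky node to a child whose variable belongs to that node's constraint. Every open path in $\mathcal A$ that avoids lucky nodes lies in $\mathcal A'$.

In $\mathcal A'$, the children of a node split into classes according to the coordinate of $Y$ that controls them. Since the node is unlucky, no class contains children that require opposite values of that coordinate. Each class thus opens as a whole with probability $1/2$, independently of the others.

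For numbers $\rho_i\in[0,1]$, we have

$$\frac12+\frac12\prod_i(1-\rho_i)\ \ge\ \prod_i\Big(1-\frac{\rho_i}2\Big),$$

because nonnegative decreasing functions of one random bit are positively correlated. Apply this within each class, with $\rho_i$ the probability of continuing from child $i$ to depth $H$. Induction from the leaves shows that an open path to depth $H$ is no more likely than it would be if all children opened independently.

We may therefore apply Lemma 7. Over the choice of constraints, a depth-$j$ node of $\mathcal A$ belongs to $\mathcal A'$ with probability at most $(2/K)^j$. So $\mathcal A'$ contains an open path to depth $H$ with probability at most $4\|\mathcal A\|/H^2$. Altogether, $\mathcal A$ meets the random group with probability at most $7\|\mathcal A\|/H^2$.

Finally, let $L\le(2Kq)^H$ be the number of tree nodes, and sample $H^4(L+2)$ independent groups. Apply Hoeffding's inequality and a union bound over the at most $2^L$ rooted subtrees. With probability at least $2/3$, every subtree meets a fraction of the sampled groups that exceeds its hitting probability by at most $H^{-2}$. Since $\|\mathcal A\|\ge1$, this proves (ii). □
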